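\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Defending with Shared Resources on an Unknown Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the network defending problem of Li, Tran-Thanh and Wu, where neighbors share resources and attacks may spread to neighbors, for a defender who does not know the network.
In every round the defender allocates $\beta R$ units of resource to $n$ nodes, and an attacker sees the allocation and attacks.
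The defender learns only the loss, the attacked node and a damaged node.
A round is bad if its loss exceeds the optimal loss of a fully informed defender with $R$ units.

We show that polynomially many bad rounds can be guaranteed against every attacker if and only if $\beta=\Omega(\log^2 n)$, and we give a deterministic polynomial time algorithm with $\beta=O(\log^2 n)$.
When running time is not restricted, the logarithm of the optimal number of bad rounds is $(n^{\Theta(1/\beta)}-1)\log^2 n$ for $2\le\beta\le\log^2 n$, and it is $n^{1/\lfloor\beta\rfloor+o(1)}$ for every constant non-integer $\beta>1$.
The same bounds hold for approximately solving a covering linear program when a trial reveals only the index of a violated constraint.
Against a myopic attacker with a fixed tie-breaking order, the threshold for $\beta$ drops to $2$ if attacks cannot spread, but remains $\Omega(\log^2 n/\log\log n)$ if they can.
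\end{abstract}

\section{Introduction}

A resource placed at one target of a network often helps nearby targets, and an attack on one target often harms nearby targets.
Li, Tran-Thanh and Wu~\cite{LTW20} introduced a security game with both effects.
They showed that either effect alone can be handled in polynomial time, and that the two together make the problem NP-hard.
They also showed that a defender with twice the resource can match the optimal loss efficiently.

Their algorithms take as input the efficiency of sharing along every edge and the requirement of every node.
A real defender may have no way of knowing these numbers except by being attacked.

\begin{example}
A city divides its patrol hours among districts.
How much a patrol in one district deters crime in another is unknown.
A robbery shows that one district was not sufficiently protected, but it does not show which patrols could have prevented it.
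\end{example}

\begin{example}
A company divides its monitoring capacity among servers.
An incident report names the server where an intruder entered and the server where damage was done.
It says nothing about the other weak points that the intruder could have used.
\end{example}

These examples have three features in common:
\begin{itemize}
\item a failure has a location, but comes with no explanation;
\item the attacker decides which of several weaknesses is exposed;
\item every experiment has to fit in the defender's budget.
\end{itemize}
A factor of $2$ in resource compensates for limited computation.
We ask what factor compensates for not knowing the network, if only polynomially many avoidable losses can be tolerated.

\subsection{Related Work}

Protection shared between targets was studied by Gan et al.~\cite{GAV15} for indivisible resources.
The model of~\cite{LTW20} has been extended to contagious attacks with reallocation~\cite{BLY21} and to mixed strategies~\cite{BLY22}.
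In these works the network is known.

There is a large literature on learning in Stackelberg and security games.
In~\cite{LCM09,BHP14,PSTZ19} the leader learns an optimal commitment from best responses, and~\cite{HLNW22} treats followers who are not myopic but discount the future.
What is hidden there is the follower's payoffs.
No-regret algorithms have been given for defenders without prior knowledge of the payoffs~\cite{XTJ16}, and for defenders who discover the edges of an attack graph as they are used~\cite{BRS10}.
However, in those models the defender knows where to put resource in order to counter an attack that it has seen.
With unknown sharing, this is the main difficulty.

The closest work is the trial-and-error model of Bei, Chen and Zhang~\cite{BCZ13,BCZ15}; see also~\cite{IKQ18}.
There, one proposes a solution and receives only the index of a violated constraint.
For linear programs, \cite{BCZ15} gives an efficient algorithm when the index of a furthest constraint is returned.
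It also shows that exponentially many trials are necessary when an arbitrary violated constraint is returned.
That lower bound is for solving general linear programs exactly.
To our knowledge, the approximability of covering programs in this model has not been determined before.
Logarithmic factors also arise in online covering~\cite{AAA09,BN09}, but there each constraint is revealed in full and purchases cannot be undone.
Here no coefficient is revealed, and the allocation may change freely.

We use two known ideas in our algorithms.
One is the elimination of refuted terms, as in the learning of formulas of bounded width~\cite{Val84,Ang88}.
The other is subsampling at geometrically spaced rates, as in streaming algorithms~\cite{IW05,AKO11}.

\subsection{Our Results}

Let the network have $n$ nodes and $m$ edges, and let $\opt$ be the optimal loss of an informed defender with resource $R$.
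Our defender has resource $\beta R$ in every round, and the attacker sees each allocation before attacking.
A round is \emph{bad} if its loss exceeds $\opt$.
Section~\ref{sec:model} gives the details.
Logarithms are to base $2$.

\begin{theorem}[Learning Algorithm]\label{th:alg}
There is a deterministic defender with $\beta=O(\log^2 n)$ that runs in polynomial time per round and has $O(mn\log n)$ bad rounds in total, against every attacker.
If attacks cannot spread, it has $O(n^2\log n)$ bad rounds.
\end{theorem}

This defender is not given the edges, the weights, the thresholds, the values or $\opt$.
The factor $\log^2 n$ is optimal, and in fact we determine the whole trade-off between resource and bad rounds.
Let $M(n,\beta)$ be the best worst-case bound on the expected number of bad rounds, over all randomized defenders with unlimited running time.

\begin{theorem}[Optimal Trade-off]\label{th:tradeoff}
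There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $2\le\beta\le\log^2 n$,
\[
\bigl(n^{c_1/\beta}-1\bigr)\log^2 n\;\le\;\log M(n,\beta)\;\le\;\bigl(n^{c_2/\beta}-1\bigr)\log^2 n .
\]
In particular, $M(n,\beta)$ is polynomially bounded if and only if $\beta=\Omega(\log^2 n)$.
\end{theorem}

For example, $M(n,\log n)=n^{\Theta(\log n)}$.
For constant $\beta$ we find the exact exponent, which changes only when the defender gains another whole copy of the budget.

\begin{theorem}[Constant Augmentation]\label{th:const}
Let $\beta>1$ be a constant that is not an integer, and let $q=\lfloor\beta\rfloor$. Then
\[
\Omega(n^{1/q})\le\log M(n,\beta)\le O(n^{1/q}\log^2 n).
\]
\end{theorem}

The lower bounds in these two theorems hold even if attacks cannot spread, only the weights are unknown, and the attacker always plays a best response.
They do rely on how the attacker chooses among equally good targets.
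We therefore also study the \emph{myopic} attacker, who always plays a best response and breaks ties in a fixed order.
Against this attacker, it matters a great deal whether attacks spread.

\begin{theorem}[Myopic Attacker, No Spreading]\label{th:myopic1}
Suppose that the attacker is myopic and attacks cannot spread.
For every $\eps\in(0,1]$, a deterministic polynomial time defender with $\beta=2+\eps$ has $O(n^2\log(n/\eps))$ bad rounds.
For every constant $\beta\in[1,2)$, every defender has $2^{\Omega(n)}$ expected bad rounds on some network.
\end{theorem}

\begin{theorem}[Myopic Attacker, Spreading]\label{th:myopic2}
Suppose that the attacker is myopic and attacks can spread.
There is a constant $c>0$ such that, for all sufficiently large $n$ and $1\le\beta\le c\log^2 n/\log\log n$, every defender has
\[
n^{\Omega(\log^2 n/(\beta\log\log n))}
\]
expected bad rounds on some network.
\end{theorem}

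Thus Theorem~\ref{th:alg} is optimal up to a factor $O(\log\log n)$ in resource even against a myopic attacker.
None of our lower bounds uses a complexity assumption.

\section{Model Description}\label{sec:model}

We first recall the game of~\cite{LTW20}.
The network is a connected undirected graph $G(V,E)$ with edge weights $w_{uv}\ge0$.
Node $u$ has thresholds $0\le\lb_u\le\ub_u$ and values $g_u\ge g'_u\ge0$.
An \emph{allocation} is a vector $r\in\mathbb{R}_{\ge0}^V$, and we write $|r|=\sum_u r_u$.
It gives node $u$ the \emph{defending power}
\[
p_u(r)=r_u+\sum_{v:(u,v)\in E}w_{uv}\,r_v .
\]
An attack on $u$ has one of three outcomes.
\begin{enumerate}
\item If $p_u(r)<\lb_u$, then $u$ is damaged and the loss is $g_u$.
\item If $\lb_u\le p_u(r)<\ub_u$ and a neighbor $v$ has $p_v(r)<\lb_v$, then the attack spreads, $v$ is damaged, and the loss is $g'_u$.
\item Otherwise the loss is $0$.
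\end{enumerate}
Let $\opt$ be the minimum, over allocations with $|r|\le R$, of the largest loss that an attack can cause.
We fix an allocation $r^*$ attaining it.

In the \emph{single threshold} model $\lb_u=\ub_u$ for all $u$, so attacks cannot spread.
There we call $u$ \emph{defended} if $p_u(r)\ge\lb_u$.
In the \emph{isolated} model all weights are $0$.

\begin{definition}[Defending an Unknown Network]
The network is fixed, and the defender is given only $V$, $R>0$ and $\beta\ge1$.
In each round of an infinite sequence, the defender chooses an allocation $r$ with $|r|\le\beta R$.
The attacker, who may know the network, sees $r$ and attacks a node $u$.
The defender learns the loss.
If the loss is positive, the defender also receives a \emph{report} $(u,v)$, where $v$ is a damaged node.
If several nodes are damaged, the attacker chooses $v$.
The round is \emph{bad} if its loss exceeds $\opt$.
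\end{definition}

\begin{definition}[Myopic Attacker]
A \emph{best response} to $r$ is an attack of maximum loss.
A \emph{myopic} attacker always plays a best response, and breaks ties by a fixed ranking of the nodes that need not be known to the defender.
\end{definition}

A report determines its loss: this is $g_u$ for $(u,u)$, and $g'_u$ for $(u,v)$ with $v\ne u$.
Call a report \emph{costly} if some allocation can produce it and its loss exceeds $\opt$.
The number $N$ of costly reports is at most $n+2m\le n^2$, and at most $n$ in the single threshold model.
Each costly report is the name of a hidden covering constraint.

\begin{lemma}\label{lem:row}
For every costly report $e$ there is a vector $a_e\in\mathbb{R}_{\ge0}^V$ such that $a_e\cdot r^*\ge1$, while $a_e\cdot r<1$ for every allocation $r$ that can produce $e$.
\end{lemma}

\begin{proof}
Let $e=(u,v)$.
Since $g_u>\opt$, we have $p_u(r^*)\ge\lb_u$.
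If $v=u$, define $a_e\cdot r=p_u(r)/\lb_u$.
If $v\ne u$, then $g'_u>\opt$, so $p_u(r^*)\ge\ub_u$ or $p_v(r^*)\ge\lb_v$.
Define $a_e\cdot r$ as $p_u(r)/\ub_u$ in the first case and as $p_v(r)/\lb_v$ otherwise.
Every allocation producing $e$ is strictly below the chosen threshold.
In particular that threshold is positive.
\end{proof}

We write $\one_v$ for the unit vector of node $v$, and $y(S)=\sum_{i\in S}y_i$ for a vector $y$ and a set $S$.
We use the standard Chernoff bounds.
If $Z$ is a sum of independent variables in $[0,b]$ and $\Ex Z\le\mu$, then for $t>0$,
\begin{align}
\Pr[Z\le \Ex Z-t]&\le\exp\bigl(-t^2/(2b\mu)\bigr),\label{eq:low}\\
\Pr[Z\ge t]&\le(\mathrm{e}\mu/t)^{t/b}.\label{eq:up}
\end{align}

\section{Resource Augmentation Algorithms}\label{sec:alg}

In this section we prove Theorem~\ref{th:alg} and the upper bounds of Theorems~\ref{th:tradeoff} and~\ref{th:const}.

\subsection{Na\"{i}ve Attempt}

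The obvious rule is to add resource wherever damage occurs.
Consider a star with unit weights and thresholds, whose leaves have value $1$ and whose center has value $0$.
One unit at the center defends every node, but the center is never reported, so the rule needs $n-1$ units.

Another idea is to measure the weights first and optimize afterwards.
However, an experiment designed for node $u$ is wasted if the attacker answers it by attacking another node.
The defender needs an allocation that is a useful experiment for all reports at the same time.

\subsection{Eliminating Certificates}

Fix a finite set $\mathcal{C}$ of allocations, called \emph{certificates}.
A certificate $c$ is \emph{alive} for a report $e$ if no earlier round with report $e$ had an allocation $r\ge c$.
An allocation $r$ \emph{serves} $e$ if $r\ge c$ for some $c$ that is alive for $e$.
If $e$ is costly and $a_e\cdot c\ge1$, then by Lemma~\ref{lem:row} the certificate $c$ stays alive for $e$ forever.

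\paragraph{Algorithm.}
In each round, sort the distinct reports seen so far by non-increasing loss.
For each prefix of this list, run a subroutine that looks for an allocation with $|r|\le\beta R$ serving all reports of the prefix.
Play the allocation found for the longest prefix on which the subroutine succeeds.
The empty prefix is served by $r=0$.

The costly reports seen so far form a prefix, although the defender does not know which one.

\begin{lemma}\label{lem:elim}
If the subroutine always succeeds on the prefix of costly reports, then there are at most $N(|\mathcal{C}|+1)$ bad rounds.
\end{lemma}

\begin{proof}
The report $e$ of a bad round is costly.
Either $e$ is new, or the allocation just played serves $e$.
In the latter case, a certificate that was alive for $e$ is no longer alive for $e$.
\end{proof}

This already handles the isolated model.
There each $a_e$ has a single nonzero entry.
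Let $\mathcal{C}$ consist of the allocations within the budget that put a multiple of $\eps R/n$ on one node.
Rounding $r^*$ up to such multiples gives an allocation that serves all costly reports.
With exhaustive search as the subroutine, $\beta=1+\eps$ therefore gives $\mathrm{poly}(n/\eps)$ bad rounds.

With sharing, $r^*$ may satisfy a constraint through many small contributions, and single nodes of $r^*$ certify nothing.
We pay extra resource to get short certificates.

\subsection{A Polynomial Time Algorithm}

Let $I=\lceil\log n\rceil+1$ and $t_i=2^{1-i}R$ for $i=0,\dots,I$.
Thus $t_0=2R$ and $t_I\le R/n$.
Take
\[
\mathcal{C}=\{t_i\one_v: v\in V,\ 0\le i\le I\}.
\]
Serving a list of reports is now a weighted set cover problem: $t_i\one_v$ costs $t_i$ and covers the reports for which it is alive.
The subroutine runs the greedy set cover algorithm, and returns the sum of the chosen certificates if this fits in the budget.
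On at most $n^2$ elements, the greedy cover costs at most $1+2\ln n$ times as much as any fractional cover~\cite{Chv79}.

\begin{lemma}\label{lem:frac}
At all times, the costly reports have a fractional cover of cost at most $(4I+1)R$.
\end{lemma}

\begin{proof}
Give $t_I\one_v$ weight $1$, and give $t_i\one_v$ weight $4r^*_v/t_i$ for $i<I$.
The cost is at most $R+4IR$.

Fix a costly report $e$ and write $a=a_e$.
If $a_vt_I\ge1$ for some $v$, then $t_I\one_v$ covers $e$ with weight $1$.
Otherwise, consider a node $v$ with $a_v\ge1/(2R)$, and let $i$ be the largest index with $a_vt_i\ge1$.
Then $i<I$ and $a_vt_i<2$.
So $t_i\one_v$ is alive for $e$ and has weight at least $2a_vr^*_v$.
The nodes with $a_v<1/(2R)$ contribute at most $1/2$ to $a\cdot r^*\ge1$.
Hence the total weight covering $e$ is at least $1$.
\end{proof}

By Lemmas~\ref{lem:elim} and~\ref{lem:frac}, the factor $\beta=(4I+1)(1+2\ln n)$ gives $O(Nn\log n)$ bad rounds.
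The algorithm stores the loss and the alive certificates of each report, so each round takes polynomial time.
This proves Theorem~\ref{th:alg}.

\subsection{Smaller Budgets}

With less resource we use certificates supported on several nodes.

\begin{lemma}[Sparse Certificates]\label{lem:sparse}
Let $0<\eps\le1/4$, let $J\ge1$ be an integer, and let $\kappa\ge1/(1-2\eps)$. Put
\[
\tau=\frac{\eps^2}{2\ln(2n^2/\eps)},\qquad s=\Bigl\lceil\frac{n^{1/J}}{\kappa\tau}\Bigr\rceil .
\]
There is an allocation $r^\circ$ with $|r^\circ|\le(1+\eps)\kappa JR$ such that every costly report $e$ has a set $S_e$ of at most $s$ nodes with $\sum_{v\in S_e}a_{ev}r^\circ_v\ge1$.
\end{lemma}

\begin{proof}
Let $\lambda=n^{1/J}$.
For $v\in V$ and $0\le j<J$, independently let $\xi_{vj}$ be $\lambda^j$ with probability $\lambda^{-j}$, and $0$ otherwise.
Set $r^\circ_v=\kappa r^*_v\sum_j\xi_{vj}$.
Then $\Ex|r^\circ|\le\kappa JR$, so the bound on $|r^\circ|$ fails with probability at most $1/(1+\eps)$.

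Fix a costly report $e$, and let $\phi_v=a_{ev}r^*_v/(a_e\cdot r^*)$, so that $\sum_v\phi_v=1$.
Discard the nodes with $\phi_v\le\tau/n$, whose total share is at most $\tau\le\eps$.
For every other node, let $j(v)$ be the smallest $j\ge0$ with $\phi_v\lambda^j>\tau/\lambda$.
Since $\lambda^J=n$, we have $j(v)<J$.
Put $Z_v=\phi_v\xi_{v,j(v)}$.
Then $a_{ev}r^\circ_v\ge\kappa Z_v$, and every nonzero $Z_v$ exceeds $\tau/\lambda$.

If $j(v)=0$ then $Z_v$ is constant.
If $j(v)\ge1$ then $Z_v\in[0,\tau]$, by the minimality of $j(v)$.
The sum of the $Z_v$ has mean between $1-\eps$ and $1$.
Applying~\eqref{eq:low} to its random terms gives
\[
\Pr\Bigl[\sum_vZ_v<1-2\eps\Bigr]\le\exp\bigl(-\eps^2/(2\tau)\bigr)=\frac{\eps}{2n^2}.
\]
Since $N\le n^2$ and $1/(1+\eps)+\eps/2<1$, some outcome satisfies the bound on $|r^\circ|$ and has $\sum_vZ_v\ge1/\kappa$ for all costly reports.
For this outcome, let $S_e$ consist of $s$ nodes with $Z_v>0$, or all such nodes if there are fewer.
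Then $\sum_{v\in S_e}Z_v\ge\min\{s\tau/\lambda,1/\kappa\}=1/\kappa$, which proves the lemma.
\end{proof}

Suppose that $\beta\ge(1+\eps)\kappa J+\eps$.
Let $\mathcal{C}$ consist of the allocations with at most $s$ nonzero entries, each a multiple of $\eps R/n$ and at most $\beta R$.
Then $|\mathcal{C}|\le(1+\beta n^2/\eps)^s$.

Round $r^\circ$ up to multiples of $\eps R/n$.
The result fits in the budget, and its restriction to $S_e$ is a certificate that is always alive for $e$.
So exhaustive search over such rounded allocations succeeds on the prefix of costly reports.
For constant $\eps$ and $\beta\le\log^2n$, Lemma~\ref{lem:elim} gives
\begin{equation}\label{eq:master}
\log M(n,\beta)=O(s\log n)=O\Bigl(\log n+\frac{n^{1/J}\log^2n}{\kappa}\Bigr).
\end{equation}

\paragraph{Upper Bound of Theorem~\ref{th:const}.}
Take $J=q$ and $\kappa=1/(1-2\eps)$.
Since $\beta>q$, the budget condition holds for a small enough constant $\eps$, and~\eqref{eq:master} is $O(n^{1/q}\log^2n)$.

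\paragraph{Upper Bound of Theorem~\ref{th:tradeoff}.}
We show that $\log M(n,\beta)=O((n^{8/\beta}-1)\log^2n)$.
For $2\le\beta<4$ this follows from the previous paragraph, as $M(n,\beta)\le M(n,3/2)$.
For $\beta\ge4$, take
\[
\eps=1/4,\qquad J=\min\{\lfloor\beta/4\rfloor,\lceil\log n\rceil\},\qquad \kappa=\beta/(2J)\ge2.
\]
The budget condition holds because $5\beta/8+1/4\le\beta$.
\begin{itemize}
\item If $J=\lfloor\beta/4\rfloor$, then $1/J\le8/\beta$, so~\eqref{eq:master} is $O(n^{8/\beta}\log^2n)$.
Here $\beta\le8\log n$, and hence $n^{8/\beta}\le2(n^{8/\beta}-1)$.
\item If $J=\lceil\log n\rceil$, then $n^{1/J}\le2$, so~\eqref{eq:master} is $O(\log^3n/\beta)$.
Now use $n^{8/\beta}-1\ge8\ln n/\beta$.
\end{itemize}
The constant factor moves into the exponent, since $C(x-1)\le x^C-1$ for $x,C\ge1$.

\section{Hardness Results}\label{sec:hard}

All our lower bounds for randomized defenders hide the optimal allocation in the same way.

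\paragraph{Hidden Stations.}
There are $k$ \emph{groups}, each consisting of $D$ nodes called \emph{stations}.
Stations have thresholds and values $0$.
In each group one station is \emph{active}, chosen uniformly and independently.
We set $R=k$.
In each construction, one unit on every active station will prevent all loss, so $\opt=0$.
The defender may know everything except which stations are active.
To get exactly $n$ nodes, we attach nodes with thresholds and values $0$ to a station by edges of weight $0$.

For a fixed allocation, let $y_i$ be the total resource on group $i$, and let $X_i$ be the resource on its active station.
The variables $X_i$ are independent, with
\[
0\le X_i\le y_i,\qquad \Ex X_i=y_i/D .
\]
We will show that the report caused by an allocation can be predicted without knowing the active stations.
Such a report teaches the defender almost nothing.

\begin{lemma}\label{lem:blind}
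Let $0<\delta\le1/2$.
Suppose that every allocation $r$ with $|r|\le\beta k$ is assigned a report $e(r)$ of positive loss, independently of the active stations.
Suppose that for each such $r$, with probability at least $1-\delta$, some best response to $r$ produces $e(r)$.
Consider an attacker who always plays a best response, and produces $e(r)$ whenever a best response can.
Then every defender has at least $1/(8\delta)$ expected bad rounds, for some choice of the active stations.
\end{lemma}

\begin{proof}
Fix the random bits of the defender.
Let $r^1,r^2,\dots$ be the allocations that it plays if each $r^t$ is answered by $e(r^t)$.
This sequence does not depend on the active stations.
Let $T=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$.
With probability at least $1/2$, a best response to $r^t$ produces $e(r^t)$ for every $t\le T$.
In that case the real game follows this sequence for $T$ rounds, and all of them are bad.
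Now average over the random bits, and choose active stations that do at least as well for the attacker as the average.
\end{proof}

\paragraph{Targets.}
The rest of this section uses the single threshold model.
A \emph{target} for a nonempty set $S$ of groups is a node $u$ with value $1$ and threshold $|S|$.
It is adjacent to all stations of the groups in $S$, with weight $1$ to the active ones and weight $0$ to the others.
Thus $u$ is defended if and only if
\[
r_u+X(S)\ge|S|.
\]
Every undefended target is a best response.
To apply Lemma~\ref{lem:blind}, we need to find for each allocation a target that is defended with probability at most $\delta$.

A target of size $K$ has a reasonable chance of being defended only if much of its requirement can be met by a few groups.
Targets of very different sizes need this concentration at different scales, and the defender must pay for each scale separately.

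\subsection{Constant Augmentation}

We prove the lower bound of Theorem~\ref{th:const}.
Define $\eps>0$ by $\beta/(q+1)=1-3\eps$, and take the constants $C=\lceil4\beta/\eps^2\rceil$ and $D=\lceil2\mathrm{e}C/\eps\rceil$.

\paragraph{Construction.}
For an integer $s\ge1$, let $K_j=(Cs)^j$ for $j=0,\dots,q$, and let $k=K_q$.
For each $j$, partition the groups into blocks of size $K_j$, and create $C$ targets for every block.
The network has $O(k)$ nodes, so we can take $s=\Omega(n^{1/q})$.

\paragraph{Choosing a Target.}
Fix an allocation.
The $q+1$ intervals $(K_j/s,\,CK_j]$ are disjoint.
So for some $K=K_j$, the set $W=\{i:K/s<y_i\le CK\}$ satisfies $y(W)\le(1-3\eps)k$.
Choose $u$ uniformly among the $Ck/K$ targets of size $K$, and let $S$ be its block.
By Markov's inequality,
\begin{align*}
\Pr[y(S\cap W)\ge(1-2\eps)K]&\le\frac{1-3\eps}{1-2\eps}\le1-\eps,\\
\Pr[y(S)\ge CK]&\le\beta/C\le\eps/4,\\
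\Pr[r_u\ge\eps K]&\le\beta/(C\eps)\le\eps/4 .
\end{align*}
Hence we can fix a target for which none of these events occurs.

Since $y(S)<CK$, every $i\in S\setminus W$ has $y_i\le K/s$.
The target is defended only if $X(S\setminus W)\ge\eps K$, and this sum has mean at most $CK/D$.
By~\eqref{eq:up}, the probability is at most
\[
\Bigl(\frac{\mathrm{e}C}{\eps D}\Bigr)^{\eps s}\le2^{-\eps s}.
\]
Lemma~\ref{lem:blind} gives $\log M(n,\beta)\ge\eps s-3$ for large $n$.
This completes the proof of Theorem~\ref{th:const}.

\subsection{General Augmentation}

For the lower bound of Theorem~\ref{th:tradeoff}, we replace the partitions by much richer families.
These let the attacker avoid a logarithmic factor more groups at each scale.
We use the net theorem of Haussler and Welzl~\cite{HW87} in the following form.
For $0<\eta<1/2$, every finite set $P\subseteq\mathbb{R}^k$ has a subset of size $O((k/\eta)\log(k/\eta))$ that meets every halfspace containing at least $\eta|P|$ points of $P$.

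\paragraph{Construction.}
Let $k=2^\ell$ be the largest power of two with $k^9\le n$, and let $D=k^3$.
Throughout, $n$ is sufficiently large.
In particular $k\ge n^{1/10}$ and $\beta\le\log^2n\le k/4$.

For each $K=1,\dots,k/2$, apply the net theorem with $\eta=k^{-4}/2$ to the indicator vectors of all sets of $K$ groups.
This gives a family $\mathcal{F}_K$ of at most $k^6$ sets.
Create $k^2$ targets for every set in every $\mathcal{F}_K$.
The number of nodes is at most $k^9/2+k^4\le n$.

\paragraph{Choosing a Scale.}
Let
\[
J=\lceil16\beta\rceil,\qquad \rho=\frac{k^{1/(4J)}-1}{2}\ge\frac{\ln k}{8J}\ge\frac1{\sqrt k}.
\]
Define $h_0=\lceil\sqrt k\rceil$ and $h_{j+1}=\lceil(1+\rho)h_j\rceil$.
Since $\rho h_j\ge1$, we have $h_{j+1}\le(1+2\rho)h_j$.
Therefore $h_J\le2k^{3/4}\le k/4$.

Fix an allocation, and number the groups so that $y_1\ge\dots\ge y_k$.
Among the $J$ disjoint windows $\{h_j+1,\dots,h_{j+1}\}$ with $0\le j<J$, choose one, $W$, with $y(W)\le k/16$.
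For this $j$, write $h=h_j$ and $H=\{1,\dots,h\}$, and put $K=\lfloor\ell k/h\rfloor$.
Then $4\ell\le K\le k/2$ and $K\ge\ell k/(2h)$.
As $|W|\ge\rho h$, every group $i\notin H\cup W$ satisfies
\begin{equation}\label{eq:small}
y_i\le\frac{k}{16\rho h}\le\frac{K}{8\rho\ell}.
\end{equation}

\paragraph{Choosing a Target.}
Let $S$ be a uniformly random set of $K$ groups.
Using $1-t\ge4^{-t}$ for $t\in[0,1/2]$, we get
\[
\Pr[S\cap H=\emptyset]\ge(1-2h/k)^K\ge4^{-2hK/k}\ge k^{-4}.
\]
Conditioned on this event, the mean of $y(S\cap W)$ is $Ky(W)/(k-h)\le K/12$.
By Markov's inequality, at least an $\eta$ fraction of all sets $S$ of size $K$ satisfy
\[
K\,|S\cap H|+y(S\cap W)\le K/4 .
\]
This is a linear inequality in the indicator vector of $S$, so it holds for some $S\in\mathcal{F}_K$.
Fix this $S$, which is disjoint from $H$.
Among its $k^2$ targets, fix one with $r_u\le\beta/k\le K/4$.

This target is defended only if $X(S\setminus W)\ge K/2$.
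The mean of this sum is at most $\beta k/D\le1/(4k)$, and its terms are bounded by~\eqref{eq:small}.
By~\eqref{eq:up}, the probability is at most $\delta=k^{-4\rho\ell}$.
Since $J\le17\beta$,
\[
\log(1/\delta)=2\ell^2\bigl(k^{1/(4J)}-1\bigr)\ge\frac1{50}\bigl(n^{1/(680\beta)}-1\bigr)\log^2n .
\]
The right side is $\Omega(\log n)$ for $\beta\le\log^2n$.
So Lemma~\ref{lem:blind} gives $\log M(n,\beta)\ge\frac12\log(1/\delta)$ for large $n$.
Finally, $(x-1)/100\ge x^{1/100}-1$ for $x\ge1$, which gives the stated lower bound.

Together with the monotonicity of $M(n,\beta)$ in $\beta$, the two bounds show that $\log M(n,\beta)=O(\log n)$ exactly when $\beta=\Omega(\log^2n)$.
This completes the proof of Theorem~\ref{th:tradeoff}.

\subsection{Further Consequences}

\paragraph{Uninformed Attackers.}
The two lower bounds above do not require the attacker to know the network or to deceive the defender.
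Suppose that the attacker knows only the distribution of the active stations, and always attacks a target that is most likely to be undefended given the history.
Fix the defender's random bits, and let $A_t$ be the event that the first $t$ attacks succeed.
After $t$ successes, the attacker chooses the target $u$ minimizing $\Pr[A_t\text{ and }u\text{ is defended}]$.
We have shown that this minimum is at most $\delta$.
So $\Pr[A_T]\ge1-T\delta$, and the same bounds follow.

\paragraph{Linear Programs with Unknown Constraints.}
Consider a nonnegative matrix $A$ with $n$ columns and at most $n$ rows.
We are promised that $Ax\ge\mathbf{1}$ has a solution $x\ge0$ with $|x|\le R$, and we want a solution with $|x|\le\beta R$.
As in~\cite{BCZ15}, the matrix is hidden.
A trial proposes $x\ge0$ and returns either success or the index of an arbitrary violated constraint, which may be the budget constraint.

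\begin{corollary}
The bounds of Theorems~\ref{th:tradeoff} and~\ref{th:const} hold for the optimal expected number of trials in this problem.
For some $\beta=O(\log^2n)$, it can be solved deterministically in polynomial time with $O(n^2\log n)$ trials.
\end{corollary}

\begin{proof}
The algorithms of Section~\ref{sec:alg} apply with the rows as costly reports of equal loss.
The hard networks above define programs of this form, with one row per target.
A trial that exceeds the budget is answered by the budget constraint and reveals nothing.
\end{proof}

\paragraph{The Number of Bad Rounds.}
For deterministic defenders, the bound $O(n^2\log n)$ in Theorem~\ref{th:alg} is optimal up to logarithmic factors.
Take $n$ divisible by $4$ and $R=\lceil\log n\rceil$, and suppose that $\beta R\le n/8$.
Use a complete bipartite graph with $n/2$ stations and $n/2$ targets, where each target has threshold and value $1$.
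The weights will be fixed at the end.

Call a node \emph{heavy} in a round if it receives at least $1/2$.
At most $2\beta R\le n/4$ nodes are heavy.
Let $t=\lfloor n/(8\beta R)\rfloor$.
In each of the first $nt/4$ rounds, we can report a target that is not heavy and has been reported fewer than $t$ times.
We then forbid the currently heavy stations for this target.

In the end, each target has at most $n/4$ forbidden stations.
So for any set of targets, some station is allowed for at least half of them.
Choosing greedily, we find at most $R$ stations that include an allowed station for every target.
Give each target weight $1$ to one such station and weight $0$ to all others.
Then $\opt=0$ and all reports were correct.
Hence there are $\Omega(n^2/(\beta\log n))$ bad rounds.

\section{Myopic Attackers}\label{sec:myopic}

A myopic attacker gives away more information, because a report also shows that no better attack was available.
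We first show how to exploit this when attacks cannot spread.
We then show that spreading removes almost all of the benefit.

\subsection{Single Threshold Model}

We prove Theorem~\ref{th:myopic1}, starting with the algorithm.
Half of the budget keeps the attacker's attention on one node, and the other half measures that node.

Scale so that $R=1$, and let $\gamma=\eps/8$.
Only nodes with positive value and positive threshold can be reported.
Order them by non-increasing value, breaking ties as the attacker does.
The attacker then always attacks the first undefended node.
For such a node $u$, define $a_u$ by $a_u\cdot r=p_u(r)/\lb_u$.

The defender maintains a set $L$ of \emph{learned} nodes, initially empty.
For each $u\in L$ it knows $g_u$ and a vector $\hat a_u$ such that
\begin{equation}\label{eq:inv}
0\le\hat a_u\le a_u,\qquad\text{and}\qquad a_u\cdot r^*\ge1\ \Longrightarrow\ \hat a_u\cdot r^*\ge1-\gamma .
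\end{equation}
Each phase either finds an allocation of loss at most $\opt$ or adds a node to $L$.

\paragraph{Isolating a Node.}
Find the smallest $\alpha\in\{0\}\cup\{g_u:u\in L\}$ for which the following LP is feasible, and let $x$ be a solution:
\begin{align*}
\hat a_u\cdot x&\ge1 &&\forall u\in L\text{ with }g_u>\alpha,\\
x_v&\ge\gamma/n &&\forall v\in V,\\
|x|&\le1+3\gamma .
\end{align*}
For the largest candidate that is at most $\opt$, the vector with entries $r^*_v/(1-\gamma)+\gamma/n$ is feasible by~\eqref{eq:inv}.
Hence $\alpha\le\opt$.

Play $x^i=(1+i\gamma/n)x$ for $i=0,\dots,n$.
If one of these allocations has loss at most $\alpha$, play it forever.
Since the attacker is myopic, there are no more bad rounds.

Otherwise all $n+1$ reported nodes have value above $\alpha$, and by~\eqref{eq:inv} none of them is in $L$.
Some node $u$ is reported at two steps $i<i'$.
Write $a=a_u$, $b=x^i$ and $d=1-a\cdot b$.
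From $a\cdot x^{i'}<1$ and $b_v\ge\gamma/n$ we get
\[
\gamma/(2n)\le d\le1,\qquad a_v<n/\gamma\quad\forall v\in V .
\]
All nodes before $u$ in the order are defended under $b$.
So for every $z\ge0$, the allocation $b+z$ leads to a report of $u$ if and only if $a\cdot z<d$.
Since $|b|\le(1+\gamma)(1+3\gamma)\le1+7\gamma$, we can afford this test whenever $|z|\le1+\gamma$.

\paragraph{Measuring the Node.}
Test $z=\one_v$ for every $v$.
If $a_v<d$ for all $v$, then $a\cdot r^*<1$, and $\hat a_u=0$ satisfies~\eqref{eq:inv}.

Otherwise fix a node $o$ with $a_o\ge d$, and let $h=\gamma^2/(2n^2)$, so that $ha_v\le d$ for all $v$.
The numbers
\[
t=d/a_o,\qquad t_v=(d-ha_v)/a_o\quad(v\in V)
\]
lie in $[0,1]$.
They are the values of $\zeta$ at which the answer changes for $z=\zeta\one_o$ and for $z=h\one_v+\zeta\one_o$, respectively.
So each can be approximated by binary search.

Let $f_v=(t-t_v)/h=a_v/a_o$.
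From $a\cdot b+d=1$ we obtain
\[
a_v=\frac{f_v}{f\cdot b+t}.
\]
The denominator equals $1/a_o\ge\gamma/n$, and $f_v\le2n^2/\gamma^2$.
Hence $O(\log(n/\gamma))$ steps of each binary search determine every $a_v$ to within $\gamma/4$.
Subtracting $\gamma/4$, rounding down to a multiple of $\gamma/2$ and truncating at $0$ gives entries with $a_v-\gamma\le\hat a_{uv}\le a_v$.
As $|r^*|\le1$, this implies~\eqref{eq:inv}.

In either case we add $u$ to $L$.
There are at most $n+1$ phases, each with $O(n\log(n/\eps))$ rounds of testing and polynomial running time.
This proves the first part of Theorem~\ref{th:myopic1}.

\paragraph{Lower Bound.}
Let $\beta=2-\eps$, and use $k$ groups of $D=\lceil4\mathrm{e}/\eps\rceil$ stations.
For each group $i$, add a node $v_i$ with threshold $1$ and weight $1$ to all stations of the group.
Add one target $u$ for the set of all groups.
Give these $k+1$ nodes distinct positive values, with $u$ the smallest.
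Then $\opt=0$, and we can take $k=\Omega(n)$.

Whether $v_i$ is defended does not depend on the active stations.
So if some $v_i$ is undefended, the report can be predicted with certainty.
Otherwise $r_{v_i}+y_i\ge\max\{1,y_i\}$ for all $i$, and the budget gives
\[
r_u+\sum_i\max\{y_i-1,0\}\le(1-\eps)k .
\]
Since $X_i\le\min\{X_i,1\}+\max\{y_i-1,0\}$, the target $u$ is defended only if $\sum_i\min\{X_i,1\}\ge\eps k$.
This sum has mean at most $2k/D$, so by~\eqref{eq:up} the probability is at most $2^{-\eps k}$.
Lemma~\ref{lem:blind} completes the proof of Theorem~\ref{th:myopic1}.

\subsection{General Model}

We now prove Theorem~\ref{th:myopic2}.
When attacks spread, an attack on $u$ can be stopped either at $u$ or at its neighbors.
We pair each hidden constraint with a neighbor whose weights are known.
The thresholds are chosen so that any useful experiment on the hidden constraint also protects the neighbor, which conceals the result of the experiment.

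\paragraph{Blocks and Parts.}
Let
\[
\ell=\Bigl\lfloor\frac{\log n}{6}\Bigr\rfloor,\qquad
J=\Bigl\lfloor\frac{\ell}{\log(2\ell^2)}\Bigr\rfloor,\qquad
s=\frac{J\ell}{2\beta},\qquad D=2^{3\ell}.
\]
Then $s=\Theta(\log^2n/(\beta\log\log n))$.
If the constant $c$ in the theorem is small enough, then $12\le s\le\ell^2$.
For $0\le j\le J$ define
\[
K_j=(2\ell^2)^j,\qquad \theta_j=j\ell/s,
\]
and let $k=K_J\le2^\ell$.
For large $n$ we have $4\mathrm{e}\beta k\le2^{2\ell}$.

Arrange the $k$ groups in a hierarchy.
A \emph{block} of level $0$ is one group.
A block of level $j\ge1$ consists of $2\ell$ \emph{parts}, and each part consists of $\ell$ blocks of level $j-1$.
So a block of level $j$ has $K_j$ groups.
If $T$ is a union of $t$ parts of one block of level $j$, where $\ell\le t\le2\ell$, put
\[
b(T)=\theta_{j-1}|T|+(t-\ell)K_j/s .
\]
Here $|T|$ counts groups.
For a whole block, $b(T)=\theta_jK_j$.
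Call $T$ \emph{guarded} if $t>\ell$.

\paragraph{Construction.}
For each guarded set $T$, create $2^{2\ell}$ pairs of nodes $(u,v)$, each pair joined by an edge of weight $1$.
\begin{itemize}
\item Node $u$ has $\lb_u=0$, $\ub_u=|T|$ and $g_u=g'_u>0$.
It has weight $1$ to the active stations of $T$, and weight $0$ to the other stations of $T$.
\item Node $v$ has $\lb_v=\ub_v=b(T)+1$ and values $0$.
It has weight $1$ to all stations of $T$.
\end{itemize}
Order the pairs by increasing level, then by increasing $|T|$, and then arbitrarily.
Let the values $g_u$ decrease strictly along this order.
There are at most $2^{4\ell}$ stations and at most $2^\ell\cdot2^{2\ell}\cdot2^{2\ell}$ pairs, so there are at most $n$ nodes.

For a pair $(u,v)$ of $T$, write $z=r_u+r_v$.
Then $p_u=z+X(T)$ and $p_v=z+y(T)$.
Call the pair \emph{open} if
\[
z+y(T)<b(T)+1 .
\]
This condition does not depend on the active stations.
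Since stations have thresholds $0$, an attack on $u$ causes loss if and only if the pair is open and $z+X(T)<|T|$.
Its report is then $(u,v)$.
No other attack causes loss.
In particular, one unit on each active station gives $\opt=0$.

\paragraph{The First Open Pair.}
Fix an allocation with $|r|\le\beta k$.
Every guarded set $T$ has a pair with $z\le1$, because $\beta k\le2^{2\ell}$.
So if no pair of $T$ is open, then $y(T)\ge b(T)$.
For the set of all groups we have $b(T)=\theta_Jk=2\beta k$, so some pair is open.

Let $(u,v)$ be the first open pair, let $T$ be its set, and let $j$ be its level.
We have the following two facts.
\begin{enumerate}
\item Every block $B$ of level $j-1$ satisfies $y(B)\ge\theta_{j-1}K_{j-1}$.
For $j=1$ this is trivial, and for $j>1$ no pair of $B$ is open.
\item Every part $Q\subseteq T$ satisfies $y(T\setminus Q)\ge b(T\setminus Q)$.
If $T\setminus Q$ is guarded, then none of its pairs is open.
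Otherwise it has exactly $\ell$ parts, and the inequality follows from the first fact.
\end{enumerate}
Subtracting the second fact from the definition of an open pair gives
\[
z+y(Q)<\theta_{j-1}|Q|+K_j/s+1 .
\]
Let $B\subseteq Q$ be a block of level $j-1$.
Applying the first fact to the other blocks of $Q$, we get
\[
z+y(B)<\theta_{j-1}K_{j-1}+K_j/s+1\le3K_j/s .
\]
The last step uses $\theta_{j-1}\le\ell^2/s$ and $s\le\ell^2\le K_j$.
Thus $y_i\le3K_j/s$ for every $i\in T$, and $z\le K_j/4$.

Since $|T|>K_j/2$, the attack on $u$ fails only if $X(T)\ge K_j/4$.
The mean of $X(T)$ is at most $\beta k/D$.
By~\eqref{eq:up}, the attack fails with probability at most
\[
(4\mathrm{e}\beta k/D)^{s/12}\le2^{-\ell s/12}.
\]
When it succeeds it is the unique best response, as no earlier pair is open.
Lemma~\ref{lem:blind} now gives $2^{\ell s/12}/8=n^{\Omega(s)}$ expected bad rounds.
This proves Theorem~\ref{th:myopic2}.

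\section{Conclusion}

We have shown that a factor $\Theta(\log^2n)$ in resource is necessary and sufficient to defend an unknown network with polynomially many bad rounds, against an arbitrary attacker who sees each allocation.
We have also determined how the number of bad rounds grows below this threshold.
Against a myopic attacker, the picture parallels the computational one in~\cite{LTW20}.
Sharing alone or spreading alone costs only a constant factor, while the two together cost $\log^{2-o(1)}n$.

Several questions remain open.
For myopic attackers with spreading, a factor $\log\log n$ separates our bounds.
Theorem~\ref{th:const} does not determine the exponent at integer values of $\beta$, and Theorem~\ref{th:myopic1} does not cover $\beta=2$.
Finally, the upper bounds of Theorems~\ref{th:tradeoff} and~\ref{th:const} use exhaustive search.
We do not know whether they can be attained with running time polynomial in $M(n,\beta)$.

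\end{document}
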